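# Parameter-by-Parameter Thresholds for Joint Selection of Fixed and Random Effects with Gaussian Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Selecting fixed and random effects together calls, in principle, for a search over exponentially many models. We determine how much a shallow search loses, and how much joint selection gains, at each value of the fixed effects and of the unrestricted random-effects covariance matrix. There are $m$ subjects and $q$ Gaussian candidate predictors, of which $s$ are active. We work in the range $s=O(\log q)$ and $m\gtrsim s^4\log^2q$, with a signal-to-noise ratio at most polynomial in $q$. For each active predictor $j$ and search depth $t$ we define an explicit level $\lambda_j(t)$. A stepwise procedure that adds at most $t$ predictors at a time finds predictor $j$ once $m\gtrsim\log q/\lambda_j(t)$. It needs a known, well-conditioned predictor covariance and an eighth-moment condition, but not normal random effects. For independent predictors and normal random effects, we prove a lower bound that matches up to constant factors in the number of subjects and the cluster size. At $t=s$ it covers every procedure that makes few false selections. For $t<s$ it covers sums of statistics that use $t$ unselected predictors at a time, or that are polynomials of degree $t\log q$ in the unselected predictors. For weak effects, depth $t$ improves the threshold of forward selection by a factor of order at most $t$. For a weak, purely random effect, joint selection improves on separate selection by a factor of order at most $s/\sqrt t$. Both factors are attained.

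**Keywords:** Forward selection; Linear mixed model; Low-degree lower bound; Random slopes; Sample complexity; Variable selection.

## 1 Introduction

In a linear mixed-effects (LME) model (Laird and Ware, 1982), a predictor may act on the population mean, on the variation between subjects, on both, or on neither. Choosing among these roles for every predictor is the problem of joint selection.

The nitrate study of Bondell, Krishna and Ghosh (2010) shows why the two choices interact. When all slopes may vary between monitoring sites, sulfate receives a random slope and no fixed effect. When only the intercept and time trends may vary, it receives a fixed effect. Those authors proposed a joint penalized likelihood as a substitute for exhaustive search, and found in simulations that it outperformed two-stage procedures such as that of Wolfinger (1993). Their work leaves two questions. What is lost by giving up exhaustive search? How much can be gained by selecting jointly?

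Suppose that each of $m$ subjects is measured $n\ge2$ times, and that each of $q$ predictors is a candidate for both roles:

$$
y_i=Z_i\theta_i+\varepsilon_i,\qquad \theta_i=\beta+b_i,\qquad i=1,\dots,m. \tag{1.1}
$$

Here $Z_i$ is $n\times q$ with independent $N(0,\Sigma)$ rows, and $\varepsilon_i\sim N(0,\sigma^2I)$. The $b_i$ are identically distributed with mean zero and covariance $\Psi$. All these variables are independent. The matrix $\Psi$ is unrestricted and may be singular. The active set is $S=\{j:\beta_j\ne0\text{ or }\Psi_{jj}>0\}$, of size $s\ge1$. We allow $q$ to far exceed $mn$, and $s$ to exceed $n$.

Bondell et al. (2010) used the decomposition $\Psi=D\Gamma\Gamma'D$ of Chen and Dunson (2003), penalized the diagonal matrix $D$, and obtained an oracle property for fixed dimension and fixed parameters. Related penalties were studied by Ibrahim et al. (2011) and Fan and Li (2012); see Müller, Scealy and Welsh (2013) for a review. Thompson, Wand and Wang (2025) handle thousands of predictors by taking $\Psi$ diagonal. Chen, Wang and Yu (2026) allow correlations. They prove consistent selection of random effects for a surrogate problem with $\beta$ known, under an irrepresentability condition and a lower bound on the nonzero variances.

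Lower bounds are known in special cases. Ramesh, Murthy and Tyagi (2021) found the sample complexity for uncorrelated random coefficients of equal variance. Scarlett and Cevher (2017) give information-theoretic bounds for support recovery in general probabilistic models, without regard to computation. A computational barrier is expected by analogy with sparse principal components (Berthet and Rigollet, 2013). The closest work is that of Ding et al. (2019) and Holtzman, Soffer and Vilenchik (2020), who trade sample size against search depth for one nearly flat sparse component. Ding et al. also give a matching low-degree bound.

The difficulty with a general $(\beta,\Psi)$ is that predictors help one another. A weak random slope becomes visible once a correlated one has been found, and that one may have been found through its fixed effect. Large random effects also act as noise until they are removed. We show that a single monotone set function accounts for all of this. It gives a sufficient number of subjects for every parameter and search depth, and a matching necessary number in the range stated in the abstract. We know of no earlier characterization of this kind for mixed models.

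Several ingredients are borrowed.

- Adding coordinates through their correlation with selected ones appears in Birnbaum et al. (2013), and sequential discovery resembles the staircase of Abbe, Boix-Adserà and Misiakiewicz (2022).
- Our subject-level estimates are debiased as in Zhang and Zhang (2014), using the known predictor distribution as in Candès et al. (2018).
- The lower bound uses the low-degree method (Hopkins, 2018) and its coordinate version (Kunisky, 2024).
- The role of tail eigenvalues parallels that in Bartlett et al. (2020).

Section 2 defines the set function and the levels $\lambda_j(t)$. Section 3 describes the procedure, and Section 4 states the theorems. Section 5 gives examples, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2 The Evidence for a Predictor

### 2.1 Effective Noise and Evidence

Let $\psi_1\ge\psi_2\ge\cdots$ be the eigenvalues of $\Psi$, and put

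$$
\sigma_k^2=\sigma^2+\sum_{l>k}\psi_l .
$$

With $n$ observations, one can remove on the order of $n$ directions of random variation from a subject. The rest acts as noise. The relevant noise level for one coefficient will therefore be $\tau=\sigma_k^2/n$, with $k$ of order $n$.

Given $\tau>0$, write $\Omega=\Psi/\tau$. For a predictor $j$ and a set of predictors $A$, define

$$
r_j(A)=\Omega_{jA}(I+\Omega_{AA})^{-1}\Omega_{Aj},\qquad e_j(A)=\beta_j^2/\tau+r_j(A). \tag{2.1}
$$

We call $e_j(A)$ the *evidence* for $j$ from $A$. The quantity $\tau e_j(A)$ is the mean square of the best linear predictor of $\theta_{ij}$, based on the coefficients in $A$ observed with independent noise of variance $\tau$. Hence $e_j(A)$ increases with $A$.

The evidence $e_j(\{j\})=\beta_j^2/\tau+\Omega_{jj}^2/(1+\Omega_{jj})$ involves only the mean and variance of the coefficient. Any further evidence comes from correlations.

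### 2.2 The Closure

A set $F$ is *$(t,\lambda)$-closed* if every nonempty set $B$ disjoint from $F$, with $|B|\le t$, contains some $j$ with $e_j(F\cup B)<\lambda$.

Start from $F=\emptyset$. As long as possible, add a block $B$ of at most $t$ new predictors such that

$$
e_j(F\cup B)\ge\lambda\quad\text{for all }j\in B. \tag{2.2}
$$

By monotonicity, this process never leaves a closed set that contains its current state. It therefore ends at the smallest closed set, whatever choices are made. We call this set the *closure* $\mathcal C(t,\lambda)$. It is contained in $S$. The *level* of an active predictor is

$$
\lambda_j(t)=\sup\{\lambda>0:j\in\mathcal C(t,\lambda)\}.
$$

For $t=1$, the closure is the result of forward selection on the evidence. For $t=s$, it is the largest set $A$ with $e_j(A)\ge\lambda$ for all $j\in A$, which is the result of backward elimination.

## 3 Stepwise Selection

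### 3.1 The Search

The procedure maintains a selected set $F$, a vector $\beta^\circ$, and a matrix $U$ with at most $\lfloor n/40\rfloor$ orthonormal columns. Both $\beta^\circ$ and the columns of $U$ are supported on $F$.

Split each subject's observations into two halves of size $\lfloor n/2\rfloor$. Within a half with data $(y,Z)$, regress $y-Z\beta^\circ$ on $ZU$. Let $\hat g$ be the coefficients, $\hat\varepsilon$ the residuals, and $\nu$ the residual degrees of freedom. Form

$$
x=\beta^\circ+U\hat g+\nu^{-1}\Sigma^{-1}Z'\hat\varepsilon . \tag{3.1}
$$

This gives two estimates $x_i$ and $\tilde x_i$ of $\theta_i$. Let $w_i$ be the length of the residual vector in the second half.

Across subjects, project the vector $(\nu\tilde x_{ij}/w_i)_i$ onto the span of $(w_i)_i$ and $(w_ix_{il})_i$, $l\in A$. Let $T_j(A)$ be the squared length of the projection. Like $e_j(A)$, it increases with $A$.

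A *search of depth $t$* holds $(\beta^\circ,U)$ fixed. As long as possible, it adds to $F$ a block $B$ of at most $t$ new predictors such that

$$
T_j(F\cup B)\ge C_1L\quad\text{for all }j\in B. \tag{3.2}
$$

### 3.2 Computation and Tuning

The integer $L$ is a tuning parameter, typically of order $\log q$. The constant $C_1$ controls the error probability. Start with $F$ empty, $\beta^\circ=0$, and $U$ having no columns.

1. **Remove the large effects.** Repeat the following $L$ times, each time on $m_0=\lfloor m/(2L)\rfloor$ new subjects. Run a search of depth one. Set $\beta^\circ_F$ to the mean of the $x_{iF}$. Let $U$ consist of the $\min(\lfloor n/40\rfloor,|F|)$ leading eigenvectors of the symmetrized sample cross-covariance of $x_{iF}$ and $\tilde x_{iF}$.

2. **Select.** On the remaining $m_1\ge m/2$ subjects, run a search of depth $t$. Call the result $\hat S$.

3. **Assign roles.** Use the same $m_1$ subjects. For $j\in\hat S$, declare a fixed effect if $m_1$ times the squared mean of the $\tilde x_{ij}$, divided by their sample variance, is at least $C_1L$. Declare a random effect if $m_1\hat R_j^2\ge C_1L$, where $\hat R_j$ is the sample multiple correlation of $\tilde x_{ij}$ with $x_{i\hat S}$.

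The procedure does not require $\sigma^2$ or $s$, beyond the upper bounds that $L$ supplies. On the success event of Theorem 1 it computes at most $3L^2q^t$ statistics $T_j(A)$. It runs in polynomial time for fixed $t$.

## 4 Finite-Sample Properties

The conditions (i)–(iii) are stated formally in Appendix A.1. They require a known $\Sigma$ with eigenvalues in $[1/K,K]$, eighth moments of the random effects controlled by $K$, and an $L$ that bounds $s$, $\log q$ and the log signal-to-noise ratio.

**Theorem 1.** *Assume (1.1) and (i)–(iii). Let $1\le t\le L$ and $0<\delta<1$. There are constants $C_0$ and $C_1$, depending only on $K$ and $\delta$, such that the following holds. Suppose $m\ge C_0s^4L^2$, and put*

$$
\tau=\sigma^2_{\lfloor n/40\rfloor}/n,\qquad \lambda=C_0L/m,\qquad \mathcal C=\mathcal C(t,\lambda).
$$

*Then, with probability at least $1-\delta$:*

*(a) $\mathcal C\subset\hat S\subset S$, and no zero fixed effect or zero variance is declared nonzero.*

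*(b) Each $j\in\mathcal C$ is declared fixed if $\beta_j^2/(\Psi_{jj}+\tau)\ge\lambda$, and is declared random if $r_j(\mathcal C)\ge\lambda$.*

**Remark 1.** A member of $\mathcal C$ that has only one role automatically meets the corresponding condition in (b). The constants do not depend on the rank, condition number or correlation pattern of $\Psi$.

For the converse, let $F=\mathcal C(t,\lambda)$ and $R=S\setminus F$. We give the statistician the set $F$ and all parameter values, and withhold only the positions of the effects in $R$.

Under the law $P$, those effects are moved to positions $\pi(j)$, $j\in R$, where $\pi$ is a uniformly random injection into the complement of $F$. All means, variances and correlations are kept. Under the law $Q$, the effects in $R$ are deleted and the error variance is $\sigma^2+\operatorname{tr}\Psi_{RR}$. Thus $Q$ is a normal LME model in which no predictor outside $F$ is active.

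Write $y$ for all responses. By a *column* we mean all observed values of one predictor. Let $\mathcal T_t$ be the closed linear span in $L^2(Q)$ of two kinds of statistics:

- arbitrary functions of $y$, the columns in $F$, and at most $t$ further columns;
- polynomials of degree at most $t\log q$ in the columns outside $F$, whose coefficients are arbitrary functions of $y$ and the columns in $F$.

**Theorem 2.** *Assume (1.1) with $\Sigma=I$ and normal random effects. Suppose $q\ge3$, $1\le t\le s\le q^{1/4}$ and $m\ge s^4\log^2q$. There are absolute constants $c_0$ and $C$ such that the following holds with*

$$
\tau=\sigma^2_{n+100}/n,\qquad \lambda=c_0\log q/m .
$$

*There is an event $\mathcal E$ with $P(\mathcal E)\ge1-1/m$ such that, for every $j\in R$ and all $f_l\in\mathcal T_t$, $l\notin F$,*

$$
\big|E_P\{f_{\pi(j)}1_{\mathcal E}\}\big|\le Cq^{-2/5}\Big(\sum_{l\notin F}E_Qf_l^2\Big)^{1/2}. \tag{4.1}
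$$

*If $t=s$, then (4.1) holds for all $f_l\in L^2(Q)$. In that case every selection procedure $\hat S$ satisfies*

$$
P\{\pi(j)\in\hat S\}\le m^{-1}+Cq^{-2/5}\big(E_Q|\hat S\setminus F|\big)^{1/2}. \tag{4.2}
$$

**Remark 2.** Think of $f_l$ as a score for candidate $l$, ideally the indicator that $l$ is selected. The sum in (4.1) then counts expected false selections under $Q$. Even if $\sqrt q$ of these are tolerated, the chance of finding an effect outside the closure is at most $1/m+Cq^{-3/20}$. The class $\mathcal T_t$ contains sums of square-integrable tests, over all submodels that add at most $t$ predictors to a subset of $F$. It also contains polynomials of degree $t\log q$ in the data, the usual proxy for algorithms with running time $q^{O(t)}$.

**Corollary 1.** *Let $\Sigma=I$, let the random effects be normal, and let $q\ge3$ and $K\ge2$. Suppose*

$$
t\le s\le\min(K\log q,\,q^{1/4}),\qquad E|\theta_1|^2\le q^K\sigma^2,\qquad \sigma^2_{\lfloor n/40\rfloor}\le K\sigma^2_{n+100}.
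$$

*Compute levels with $\tau=\sigma^2_{\lfloor n/40\rfloor}/n$. There are constants $c$ and $C$, depending only on $K$ and $\delta$, such that for $m\ge Cs^4\log^2q$ and $j\in S$:*

- *if $m>C\log q/\lambda_j(t)$, the procedure of depth $t$ with $L=\lceil K\log q\rceil$ selects $j$ and no inactive predictor, with probability at least $1-\delta$;*
- *if $m<c\log q/\lambda_j(t)$, then $j\in R$ in Theorem 2, so (4.1) holds for $j$.*

**Remark 3.** The condition on $\sigma_k^2$ holds if $\operatorname{rank}\Psi\le n/40$, or if $\operatorname{tr}\Psi\le(K-1)\sigma^2$. Without it, the procedure with clusters of size $40(n+100)$ still matches the lower bound for clusters of size $n$, because its value of $\tau$ is smaller.

The levels now answer the two questions of Section 1. Let $\lambda_j^0(t)$ be the level at the parameter $(0,\Psi)$. It describes an ideal *separate* selection of random effects, in which the true fixed part is subtracted and then plays no further role. Any rule that is invariant to $\beta$, as rules based on the restricted likelihood of the full mean model are, behaves as it would at this parameter.

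**Theorem 3.** *Fix $\tau>0$, $j\in S$ and $1\le t\le s$.*

*(a) If $\lambda_j(1)<1/4$, then $\lambda_j(1)\le\lambda_j(t)\le5t\,\lambda_j(1)$.*

*(b) If $\beta_j=0$ and $\lambda_j^0(t)<1/(4s)$, then $\lambda_j^0(t)\le\lambda_j(t)\le9(s/\sqrt t)\,\lambda_j^0(t)$.*

*For every $s$ and $t$, both upper bounds are attained up to absolute constants.*

**Remark 4.** In the setting of Corollary 1, exhaustive search never saves more than a factor of order $s$ in subjects over forward selection. For a purely random effect, joint selection can save a factor of order $s$ under forward selection, but only of order $\sqrt s$ under exhaustive search. Its largest possible benefit thus arises when computation is limited.

## 5 Examples

1. **Uncorrelated effects.** If $\Psi$ is diagonal, then $\lambda_j(t)=e_j(\{j\})$ for every $t$, and a deeper search gains nothing. A purely random effect with $\Omega_{jj}=\omega\le1$ has level of order $\omega^2$.

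2. **One strong partner.** Let $\Omega_{11}=1$ and $\Omega_{22}=\omega\le1$, with correlation $\rho$ between the two random effects. Then $\lambda_2(1)\ge\rho^2\omega/2$. For fixed $\rho\ne0$, a standard deviation of order $\sqrt\tau(\log q/m)^{1/2}$ can be selected. Without the correlation it must be of order $\sqrt\tau(\log q/m)^{1/4}$.

3. **A weak common factor.** Let $\beta=0$ and $\Omega_{SS}=\omega\mathbf 1\mathbf 1'$, with $s\omega\le1/4$. Each member of a block $B\subset S$ has $e_j(B)=|B|\omega^2/(1+|B|\omega)$. Once one block of size $t$ enters, the remaining predictors follow. Hence $\lambda_j(t)=t\omega^2/(1+t\omega)$, which attains Theorem 3(a).

4. **Fixed effects reveal a random effect.** Let $S=\{1,\dots,s\}$ and $\Omega_{SS}=uu'$, with $u_1^2=\omega$, $u_l^2=\omega/\sqrt t$ for $l\ge2$, and $s\omega\le1/4$. Let $\beta_1=0$ and $\beta_l^2\ge\tau$ for $l\ge2$. Predictors $2,\dots,s$ enter through their fixed effects, so
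$$
\lambda_1(t)\ge\frac{\omega|u|^2}{1+|u|^2}\ge\frac{s\omega^2}{2\sqrt t}.
$$
At $(0,\Psi)$, any member $l\ge2$ of a block of size at most $t$ has evidence at most $(\omega/\sqrt t)(\omega+\sqrt t\,\omega)\le2\omega^2$. Predictor 1 alone has evidence at most $\omega^2$. Hence $\lambda_1^0(t)\le2\omega^2$, which attains Theorem 3(b). A procedure that allows random slopes only for predictors with nonzero fixed effects never finds predictor 1.

## 6 Discussion

The correlations among random effects are usually treated as nuisance parameters. Our results show that they decide which weak effects can be found, and at what computational cost. They also carry the benefit of joint selection in Theorem 3(b), which vanishes when $\Psi$ is diagonal. Since Theorem 1 does not need normal random effects, departing from normality within condition (ii) raises the threshold of Corollary 1 by at most a constant factor.

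The results have the following limits.

- For $t<s$, Theorem 2 concerns a class of statistics. It is not a proof of hardness for all algorithms, and the low-degree heuristic has counterexamples in other problems (Buhai et al., 2025).
- When $s$ is much larger than $\log q$, the two bounds differ by a factor of order $s/\log q$.
- We do not treat $m$ below order $s^4\log^2q$, unknown $\Sigma$, or lower bounds for $\Sigma\ne I$.
- The thresholds concern the discovery of predictors. For a predictor with both roles, we do not claim that Theorem 1(b) is optimal for the weaker role.
- The constants are not optimized, and we report no numerical study.

## APPENDIX A

### A.1 Regularity Conditions and Preliminaries

We write $|\cdot|$ for Euclidean length or cardinality, $\|\cdot\|$ for the Frobenius norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Theorem 1 uses the following conditions.

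(i) $\Sigma$ is known, and its eigenvalues lie in $[1/K,K]$.

(ii) $\|a'b_1\|_8\le K\|a'b_1\|_2$ for every vector $a$.

(iii) $L$ is an integer with $L\ge\max\{s,\ \log q,\ \log(E|\theta_1|^2/\sigma^2)\}$.

Normal random effects satisfy (ii) with $K=2$. Unnumbered constants $c,C$ may change from line to line. They depend only on $K$ in Appendix A.2 and are absolute in Appendix A.3.

We use three standard facts.

- $\Pr(\chi^2_D\ge2D+3x)\le e^{-x}$ (Laurent and Massart, 2000).
- *Hypercontractivity.* The length of a vector of polynomials of degree at most two in Gaussian variables has $L^p$ norm at most $C_p$ times its $L^2$ norm (Janson, 1997).
- *Mehler's formula.* Let $G$ and $G^*$ be standard Gaussian vectors whose coordinate pairs are independent, with correlations $z_l$. If $f$ has orthonormal Hermite coefficients $f_\alpha$, then $Ef(G)f(G^*)=\sum_\alpha f_\alpha^2\prod_lz_l^{\alpha_l}$ (Janson, 1997).

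**Lemma 1.** *Let $F$ be $(t,\lambda)$-closed, with $t\lambda\le1/4$. Then $e_j(F)<\lambda$ and $\Omega_{jj}\le2\sqrt\lambda$ for $j\notin F$. For $B$ disjoint from $F$,*

$$
\|\Omega_{BB}\|^2\le\begin{cases}4|B|\lambda,&|B|\le t,\\ 16|B|^2\lambda/t,&|B|>t.\end{cases}
$$

*Proof.* Taking $B=\{j\}$ gives $e_j(F)\le e_j(F\cup\{j\})<\lambda$.

Let $d=|B|\le t$. By repeatedly removing a member with evidence below $\lambda$, we can order $B$ as $j_1,\dots,j_d$ so that $e_{j_l}(F\cup B_l)<\lambda$, where $B_l=\{j_1,\dots,j_l\}$. Put $x=\|\Omega_{BB}\|$. Then

$$
|\Omega_{j_lB_l}|^2\le(1+x)\,r_{j_l}(B_l)<(1+x)\lambda .
$$

Summing over $l$ gives $x^2\le2d\lambda(1+x)\le(1+x)/2$. Hence $x\le1$, and so $x^2\le4d\lambda$. The case $d=1$ bounds $\Omega_{jj}$.

For $d>t$, split $B$ into $\lceil d/t\rceil\le2d/t$ blocks of size at most $t$. Write $\Omega_{BB}=HH'$, and let $H_a$ contain the rows of block $a$. Then

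$$
\|\Omega_{BB}\|=\Big\|\sum_aH_a'H_a\Big\|\le\sum_a\|H_aH_a'\|\le(2d/t)\,2\sqrt{t\lambda}.\qquad\square
$$

### A.2 Proof of Theorem 1

Each search uses subjects that are independent of its $(\beta^\circ,U)$, so we condition on that pair. Define

$$
v=\sigma^2+E\big|(I-UU')(\theta_1-\beta^\circ)\big|^2 .
$$

**Lemma 2.** *Given $\theta_i$, the estimates $x_i$ and $\tilde x_i$ are independent with mean $\theta_i$. Moreover,*

$$
\|a'(x_i-\theta_i)\|_8\le C|a|\sqrt{v/n},\qquad \operatorname{Cov}(x_i-\theta_i)\succeq c(v/n)I,\qquad \|w_i\|_8^2\le Cnv,
$$

*and the first two bounds also hold for $\tilde x_i$.*

*Proof.* We have $\nu\ge n/4$, and $\nu\ge19$ if $U$ has any columns. Condition on $\theta$ and write $\theta-\beta^\circ=Ug+d$ with $U'\Sigma d=0$. Put $v_\theta=\sigma^2+d'\Sigma d$ and $H=U(U'\Sigma U)^{-1}U'$.

The vector $Zd+\varepsilon$ is $N(0,v_\theta I)$ and independent of $ZU$. Regressing the rows of $Z\Sigma^{-1}$ on these two quantities gives

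$$
x-\theta=U(\hat g-g)+d\,(\chi_\nu^2/\nu-1)+\sqrt{v_\theta}\,\chi_\nu\,\zeta/\nu .
$$

Here $|\hat\varepsilon|^2=v_\theta\chi^2_\nu$ and $\zeta\sim N(0,\Sigma^{-1}-H-dd'/v_\theta)$. The variables $\hat g-g$, $\chi_\nu$ and $\zeta$ are independent. Also, $a'U(\hat g-g)$ is distributed as a standard normal variable times an independent factor $(v_\theta a'Ha/\chi^2_{\nu+1})^{1/2}$.

The three terms are centered and uncorrelated, with total covariance at least $v_\theta\Sigma^{-1}/\nu$. Since $|d|^2\le Kv_\theta$, each has conditional $L^8$ norm at most $C|a|\sqrt{v_\theta/n}$ in direction $a$.

Finally, $d'\Sigma d$ is within a factor $K$ of $|(I-UU')(\theta-\beta^\circ)|^2$, which is a sum of squares of affine forms in $b$. Condition (ii) and the triangle inequality give $cv\le Ev_\theta\le\|v_\theta\|_4\le Cv$. Averaging over $\theta$ proves the claims. $\square$

**Lemma 3.** *Run a search of depth $t\le L$ on $M$ subjects, starting from a subset of $S$ that supports $(\beta^\circ,U)$.*

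*(a) If $C_1$ is large enough in terms of $K$ and $\delta$, an inactive predictor is added with probability at most $\delta/(8L)$.*

*(b) If $v\le5n\tau$ and $CC_1L/M\le\lambda\le1$, the output contains $\mathcal C(t,\lambda)$ with probability at least $1-Cs/(M\lambda)$.*

*Proof.* (a) The columns of $Z\Sigma^{-1}$ outside $S$ are independent of $Z_S$. Condition on all first halves, on the $\theta_i$, and on the errors and active columns of the second halves. For a set $N$ of $d\le t$ inactive predictors, the vectors $\nu\tilde x_{iN}/w_i$ are then independent $N(0,(\Sigma^{-1})_{NN})$, and the regressors are fixed. So $\sum_{j\in N}T_j(S\cup N)$ is stochastically at most $K\chi^2_{3dL}$.

There are at most $e^{dL}$ such sets. By the chi-squared bound and a union bound, for large $C_1$ all these sums are below $dC_1L$ with the stated probability. If the first block containing inactive predictors had inactive part $N$, then (3.2) and monotonicity would make the sum for $N$ at least $dC_1L$.

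(b) Fix a sequence of blocks $B_1,B_2,\dots$ that builds the closure, and let $A_l=B_1\cup\dots\cup B_l$. It suffices to show that $T_j(A_l)\ge C_1L$ for every $l$ and $j\in B_l$. Indeed, suppose the search stopped at $F$, and let $B_l$ be the first block not contained in $F$. Then $B_l\setminus F$ would satisfy (3.2).

Fix $j\in B_l$, and write $A=A_l$ and $e=e_j(A)\ge\lambda$. Put

$$
h_i=\beta_j+g'(x_{iA}-\beta_A),\qquad g=(\Psi_{AA}+\tau I)^{-1}\Psi_{Aj}.
$$

Since $g'(\Psi_{AA}+\tau I)g=\tau r_j(A)$, Lemma 2 and condition (ii) give $E\tilde x_{ij}h_i=\tau e$ and $\|h_i\|_8^2\le C\tau e$. Because $j\in A$, we have $r_j(A)\ge\Omega_{jj}-1$, so $\|\tilde x_{ij}\|_4^2\le C\tau(1+e)$. Also $\|w_i\|_8^2\le Cn^2\tau$.

By Chebyshev's inequality, outside an event of probability $C(1+1/e)/M\le C/(M\lambda)$,

$$
\sum_i\tilde x_{ij}h_i\ge M\tau e/2,\qquad \sum_iw_i^2h_i^2\le CMn^2\tau^2e .
$$

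The vector $(w_ih_i)_i$ lies in the span that defines $T_j(A)$. Therefore

$$
T_j(A)\ge\frac{\nu^2(\sum_i\tilde x_{ij}h_i)^2}{\sum_iw_i^2h_i^2}\ge cMe\ge C_1L .
$$

A union bound over at most $s$ predictors completes the proof. $\square$

By Lemma 3(a), none of the $L+1$ searches adds an inactive predictor, except with probability $\delta/4$. We now follow the three steps of the procedure.

*Step 1.* Let $k=\lfloor n/40\rfloor$. We show that one round replaces $v$ by

$$
v_{\rm new}\le2\sigma_k^2+v/3, \tag{A.1}
$$

except with probability $Cs^4/m_0$. Let $\eta$ be a small absolute constant and $\tau_0=v/n\le v$.

Apply Lemma 3(b) with noise level $\tau_0$, depth one and level $\eta^2/s^2$. This is allowed because $m\ge C_0s^4L^2$. Except with probability $Cs^3/m_0$, the new set $F$ contains the corresponding closure. Lemma 1 then gives

$$
E|\theta_{1,S\setminus F}|^2\le3\eta\tau_0 .
$$

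Let $G=(\Psi_{SS}+\tau_0I)^{1/2}$. Let $\bar x$ and $\hat\Psi$ be the sample mean and symmetrized cross-covariance on the coordinates $S$. By Lemma 2, unit linear forms in $G^{-1}(x_{iS}-\beta_S)$ have bounded fourth moments, and likewise for $\tilde x_i$. Hence

$$
E\|G^{-1}(\hat\Psi-\Psi_{SS})G^{-1}\|^2\le Cs^2/m_0,\qquad E|G^{-1}(\bar x-\beta_S)|^2\le Cs/m_0 .
$$

Put $\epsilon=\eta/s$. Except with probability $Cs^4/m_0$,

$$
\pm(\hat\Psi-\Psi_{SS})\preceq\epsilon G^2,\qquad(\bar x-\beta_S)(\bar x-\beta_S)'\preceq\epsilon G^2 .
$$

Restrict these inequalities to $F$. Let $\hat\Pi$ and $\Pi^*$ be the projections in $\mathbb R^F$ away from the leading $\min(k,|F|)$ eigenvectors of $\hat\Psi_{FF}$ and of $\Psi_{FF}$. Since $\operatorname{tr}\hat\Pi\hat\Psi_{FF}\le\operatorname{tr}\Pi^*\hat\Psi_{FF}$,

$$
(1-\epsilon)\operatorname{tr}\hat\Pi\Psi_{FF}\le(1+\epsilon)\operatorname{tr}\Pi^*\Psi_{FF}+2\eta\tau_0,
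$$

$$
|\hat\Pi(\bar x_F-\beta_F)|^2\le\epsilon\operatorname{tr}\hat\Pi\Psi_{FF}+\eta\tau_0 .
$$

By interlacing, $\operatorname{tr}\Pi^*\Psi_{FF}\le\sigma_k^2-\sigma^2$. Now

$$
v_{\rm new}=\sigma^2+\operatorname{tr}\hat\Pi\Psi_{FF}+|\hat\Pi(\bar x_F-\beta_F)|^2+E|\theta_{1,S\setminus F}|^2,
$$

and (A.1) follows for small $\eta$.

Initially $v\le(1+e^L)\sigma^2$, by (iii). After $L$ rounds, $v\le5\sigma_k^2=5n\tau$. The total failure probability is at most $Cs^4L^2/m$, which is below $\delta/4$ for large $C_0$.

*Step 2.* Apply Lemma 3(b) with $M=m_1$ and $\lambda=C_0L/m$. It gives $\mathcal C\subset\hat S$, except with probability $Cs/(C_0L)\le\delta/4$.

*Step 3.* Standardize $x_{iS}$ to a vector $\xi_i$ with mean zero and identity covariance. Standardize $\tilde x_{ij}$ to a scalar $\eta_{ij}$ with mean zero and variance one. By Lemma 2, all unit linear forms in these variables have bounded eighth moments. Let $\rho_j=E\eta_{ij}\xi_i$.

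The vectors $Y_i=\eta_{ij}\xi_i-\rho_j$ have covariance at most $CI$ and satisfy $E|Y_i|^4\le Cs^2$. So $|\sum_iY_i|^2/m_1$ has mean at most $Cs$ and variance at most $C(s+s^2/m_1)\le Cs$.

By Chebyshev's inequality, there is $C_2=C_2(K,\delta)$ such that the following hold for all $j\in S$, except with probability $\delta/4$:

- the sample covariance of the $\xi_i$ lies between $I/2$ and $2I$, and the sample variance of the $\eta_{ij}$ lies in $[1/2,2]$;
- $|\bar\xi|^2$, $\bar\eta_j^2$ and $|\sum_iY_i/m_1|^2$ are at most $C_2L/m_1\le1$.

The sample cross-covariance $\hat\rho_j$ is then within $2(C_2L/m_1)^{1/2}$ of $\rho_j$.

For $A\subset S$, let $\Pi_A$ project onto the linear forms in $\xi_i$ that depend only on $x_{iA}$. The population multiple correlation of $\tilde x_{ij}$ with $x_{iA}$ is $|\Pi_A\rho_j|$. The sample multiple correlation is within a factor two of $|\Pi_A\hat\rho_j|$.

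If $\Psi_{jj}=0$, then $\rho_j=0$ and $m_1\hat R_j^2\le16C_2L$. If $\beta_j=0$, the statistic for the mean is at most $2C_2L$. Taking $C_1>16C_2$ excludes false declarations.

For $j\in\mathcal C$, Lemma 2 gives $|\Pi_{\mathcal C}\rho_j|^2\ge c\,r_j(\mathcal C)/(1+\Omega_{jj})$. Suppose $r_j(\mathcal C)\ge\lambda$. The ratio $r_j(\mathcal C)/(1+\Omega_{jj})$ is at least $\lambda/2$ if $\Omega_{jj}\le1$. It is at least $1/4$ otherwise, because $r_j(\mathcal C)\ge\Omega_{jj}^2/(1+\Omega_{jj})$. Similarly, the squared standardized mean of $\tilde x_{ij}$ is at least $c\beta_j^2/(\Psi_{jj}+\tau)$.

So under either condition in (b), the corresponding statistic exceeds $C_1L$ once $C_0$ is large. This proves Theorem 1. $\square$

### A.3 Proof of Theorem 2

The assumptions give $s^4\lambda\le c_0$ and $\lambda\le c_0m^{-1/2}$. We take $c_0$ small, so that Lemma 1 applies to $F$. For one subject, put

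$$
\bar\sigma^2=\sigma^2+\operatorname{tr}\Psi_{RR},\qquad V=\bar\sigma^2I+Z_F\Psi_{FF}Z_F',\qquad \gamma_j=\Psi_{jF}Z_F'V^{-1}Z_F\Psi_{Fj}.
$$

**Lemma 4.** $\|\operatorname{tr}V^{-1}\|_{16}\le C/\tau$ *and* $\|\gamma_j\|_{16}\le C\tau\,r_j(F)$.

*Proof.* Let $\Phi\succeq0$ equal $\Psi_{FF}$ minus a positive semidefinite matrix of rank at most one. Put $V_\Phi=\bar\sigma^2I+Z_F\Phi Z_F'$. By the Schur complement formula,

$$
1/(V_\Phi^{-1})_{11}=\bar\sigma^2+z'\Phi^\circ z .
$$

Here $z$ is the first row of $Z_F$. The matrix $\Phi^\circ\succeq0$ depends only on the other rows, and equals $\Psi_{FF}$ minus a positive semidefinite matrix of rank at most $n$.

Let $\phi_1\ge\phi_2\ge\cdots$ be the eigenvalues of $\Psi_{FF}$, padded with zeros. The $l$th eigenvalue of $\Phi^\circ$ is at least $\phi_{n+l}$. Grouping eigenvalues in hundreds, $1/(V_\Phi^{-1})_{11}$ is stochastically at least

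$$
\bar\sigma^2+\sum_{l\ge1}\phi_{n+100l}\,X_l,
$$

with independent $X_l\sim\chi^2_{100}$. The mean of this variable is at least

$$
\sigma^2+\operatorname{tr}\Psi_{RR}+\sum_{l>n+100}\phi_l\ \ge\ \sigma^2_{n+100}=n\tau .
$$

The last inequality holds because $\sigma_k^2-\sigma^2$ is the smallest trace of $\Psi$ left after projecting away $k$ directions. Convexity of $x^{-16}$ and finiteness of $EX_l^{-16}$ give $\|(V_\Phi^{-1})_{11}\|_{16}\le C/(n\tau)$. Hence $\|\operatorname{tr}V_\Phi^{-1}\|_{16}\le C/\tau$. Taking $\Phi=\Psi_{FF}$ proves the first claim.

For the second, let $g=(\Psi_{FF}+\tau I)^{-1}\Psi_{Fj}$, so that $\Psi_{Fj}=\Psi_{FF}g+\tau g$. Since $V\succeq Z_F\Psi_{FF}Z_F'$,

$$
\gamma_j\le2g'\Psi_{FF}g+2\tau^2(Z_Fg)'V^{-1}Z_Fg .
$$

Choose $\Phi=\Psi_{FF}-\Psi_{FF}gg'\Psi_{FF}/(g'\Psi_{FF}g)$, or $\Phi=\Psi_{FF}$ if the denominator vanishes. Then $\Phi g=0$, so $Z_Fg$ is independent of $V_\Phi$. As $V\succeq V_\Phi$, the last quadratic form has $L^{16}$ norm at most $C|g|^2/\tau$. Finally, $g'\Psi_{FF}g+\tau|g|^2=\tau r_j(F)$. $\square$

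*The likelihood ratio.* Let $Z_R$ denote the columns that carry the effects in $R$. Given the design, $V^{-1/2}(y_i-Z_F\beta_F)$ is $N(0,I)$ under $Q$ and $N(\mu,I+\Delta)$ under $P$ given $\pi$. Here $\mu=V^{-1/2}Z_R\beta_R$ and $\Delta=\Delta_1+\Delta_2$, with

$$
\Delta_1=V^{-1/2}(Z_R\Psi_{RF}Z_F'+Z_F\Psi_{FR}Z_R')V^{-1/2},
$$

$$
\Delta_2=V^{-1/2}\{Z_R\Psi_{RR}Z_R'-(\operatorname{tr}\Psi_{RR})I\}V^{-1/2}.
$$

For $B\subset R$, a superscript $B$ means that $R$ is replaced by $B$ in these three expressions, with $V$ unchanged. Given $Z_F$, direct calculation gives

$$
E|\mu^B|^2=|\beta_B|^2\operatorname{tr}V^{-1},\qquad E\|\Delta_1^B\|^2\le4\operatorname{tr}V^{-1}\sum_{j\in B}\gamma_j,
$$

$$
E\|\Delta_2^B\|^2=\|\Psi_{BB}\|^2\{(\operatorname{tr}V^{-1})^2+\operatorname{tr}V^{-2}\}. \tag{A.2}
$$

Take $B=R$, apply hypercontractivity given $Z_F$, and then use Lemmas 1 and 4. This gives

$$
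\big\|\,|\mu|\,\big\|_{16}\le C\sqrt{s\lambda},\qquad \big\|\,\|\Delta\|\,\big\|_{16}\le Cs\sqrt\lambda . \tag{A.3}
$$

Let $\mathcal E$ be the event that $|\mu|+\|\Delta\|\le1/2$ for every subject. By Markov's inequality, its complement has probability at most

$$
m(Cs\sqrt\lambda)^{16}=mC^{16}(s^4\lambda)^4\lambda^4\le1/m .
$$

Let $\Lambda(y,Z_F,Z_R)$ be $1_{\mathcal E}$ times the likelihood ratio relative to $Q$. It is a product over subjects.

*A correlation bound.* Fix $B\subset R$ and $z\in(0,1]$. Let $Z_R^*$ be a Gaussian copy of $Z_R$, with entrywise correlation $z$ on the columns in $B$ and correlation zero elsewhere. Then

$$
E_Q\{\Lambda(y,Z_F,Z_R)\Lambda(y,Z_F,Z_R^*)\}=J_B(z)^m,
$$

where $J_B(z)$ is the same expectation for one subject. We claim that

$$
J_B(z)\le1+C\{\lambda+|B|\lambda+z^2\|\Omega_{BB}\|^2\}. \tag{A.4}
$$

On the two truncation events, integrating the product of likelihood ratios over $y_i$ gives

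$$
(\det W)^{1/2}\exp\big\{\mu^{*\prime}W\mu+\tfrac12\mu'\Delta^*W\mu+\tfrac12\mu^{*\prime}W\Delta\mu^*\big\},\qquad W=(I-\Delta\Delta^*)^{-1}.
$$

Put $a=|\mu|+|\mu^*|$ and $h=\|\Delta\|+\|\Delta^*\|$. The logarithm of this expression is $\mu'\mu^*+\frac12\operatorname{tr}\Delta\Delta^*+O(a^2h+h^4)$, and it is bounded. So the expression is at most

$$
1+\mu'\mu^*+\tfrac12\operatorname{tr}\Delta\Delta^*+C(a^2h+a^4+h^4). \tag{A.5}
$$

For $C\ge1$, (A.5) is nonnegative for all values of its arguments. We may therefore drop the truncation before taking expectations.

By (A.3) and $s^4\lambda\le1$, the last term of (A.5) has expectation at most $C(s^2\lambda^{3/2}+s^4\lambda^2)\le C\lambda$. The variables $\mu$ and $\Delta_1$ have pure Hermite degree one in $Z_R$, and $\Delta_2$ has pure degree two. Mehler's formula, (A.2) and Lemma 4 show that the middle terms have expectation

$$
zE|\mu^B|^2+\tfrac z2E\|\Delta_1^B\|^2+\tfrac{z^2}2E\|\Delta_2^B\|^2\le C\Big\{\sum_{j\in B}e_j(F)+z^2\|\Omega_{BB}\|^2\Big\}.
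$$

Since $e_j(F)<\lambda$, this proves (A.4).

*Projection onto $\mathcal T_t$.* Expand $\Lambda$ in Hermite polynomials in $Z_R$, with coefficients that depend on $(y,Z_F)$. The orthogonal projection $\Pi$ onto $\mathcal T_t$ keeps the terms that involve at most $t$ columns or have degree at most $t\log q$. Let $N_B$ be the $L^2(Q)$ norm of the sum of the kept terms that involve exactly the columns in $B$. Write $d=|B|$.

If $d\le t$, then $N_B^2\le J_B(1)^m$. By (A.4) and Lemma 1, this is at most $\exp\{Cm\lambda\max(d,1)\}$.

If $d>t$, Mehler's formula gives $N_B^2\le z^{-t\log q}J_B(z)^m$. Take $z=e^{-d/(10t)}$. Then $z^{-t\log q}=q^{d/10}$, and Lemma 1 gives

$$
z^2\|\Omega_{BB}\|^2\le16d\lambda\,(d/t)e^{-d/(5t)}\le32d\lambda .
$$

Since $m\lambda=c_0\log q$, in both cases a small $c_0$ gives

$$
N_B^2\le q^{\max(d,1)/5}. \tag{A.6}
$$

*Averaging over positions.* Let $\Lambda_\pi$ be $\Lambda$ evaluated at the columns $\pi(R)$. Let $\bar\Lambda_l$ be its average over $\pi$ given $\pi(j)=l$, and let $\pi,\pi^*$ be independent draws from this conditional law.

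The component of $\Pi\Lambda_\pi$ indexed by $B$ is orthogonal to the component of $\Pi\Lambda_{\pi^*}$ indexed by $B^*$, unless $\pi(B)=\pi^*(B^*)$. In that case their inner product is at most $(N_B^2+N_{B^*}^2)/2$. Each $B$ matches at most one $B^*$, and conversely. Also,

$$
\Pr\{\pi(B)\subset\pi^*(R)\}\le(2s/q)^{|B\setminus\{j\}|}.
$$

By symmetry, (A.6) and $s\le q^{1/4}$,

$$
E_Q(\Pi\bar\Lambda_l)^2\le\sum_{B\subset R}N_B^2(2s/q)^{|B\setminus\{j\}|}\le2q^{1/5}(1+2sq^{-4/5})^s\le Cq^{1/5}.
$$

Finally,

$$
E_P\{f_{\pi(j)}1_{\mathcal E}\}=\frac1{q-|F|}\sum_{l\notin F}E_Q\{f_l\,\Pi\bar\Lambda_l\}.
$$

Two applications of the Cauchy–Schwarz inequality, with $q-|F|\ge q/2$, give (4.1).

If $t=s$, every term of $\Lambda$ involves at most $t$ columns. Then $\Pi\bar\Lambda_l=\bar\Lambda_l$, and the argument applies to all $f_l\in L^2(Q)$. Taking $f_l$ to be the probability, given the data, that $l\in\hat S$ gives (4.2). $\square$

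### A.4 Proof of Corollary 1

The first assertion is Theorem 1. For the second, let $\tau^*=\sigma^2_{n+100}/n$, so that $\tau^*\le\tau\le K\tau^*$. By (2.1), the evidence computed with $\tau^*$ is at most $K^2$ times the evidence computed with $\tau$. Hence $j$ lies outside the closure in Theorem 2 whenever $c_0\log q/m>K^2\lambda_j(t)$. $\square$

### A.5 Proof of Theorem 3

The lower bounds follow from monotonicity. For the upper bounds, take $B$ disjoint from $F$ and put

$$
\tilde\Omega=\Omega_{BB}-\Omega_{BF}(I+\Omega_{FF})^{-1}\Omega_{FB},
$$

so that $0\preceq\tilde\Omega\preceq\Omega_{BB}$. Block inversion gives, for $j\in B$,

$$
r_j(F\cup B)=r_j(F)+\{\tilde\Omega(I+\tilde\Omega)^{-1}\tilde\Omega\}_{jj}\le r_j(F)+(\tilde\Omega^2)_{jj}. \tag{A.7}
$$

(a) Take $\lambda_j(1)<\lambda\le1/4$ and $F=\mathcal C(1,\lambda)$, so that $j\notin F$. By Lemma 1, every squared entry of $\tilde\Omega$ is at most $4\lambda$. If $|B|\le t$, then (A.7) shows that each member of $B$ has evidence from $F\cup B$ below $\lambda+4t\lambda\le5t\lambda$. Thus $F$ is $(t,5t\lambda)$-closed, and $\lambda_j(t)\le5t\lambda$. Let $\lambda$ decrease to $\lambda_j(1)$.

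(b) Take $\lambda_j^0(t)<\lambda\le1/(4s)$. Let $F$ be the $(t,\lambda)$-closure at $(0,\Psi)$, and let $B=S\setminus F$, which contains $j$. By (A.7) and Lemma 1,

$$
r_j(S)\le\lambda+\Omega_{jj}\|\Omega_{BB}\|\le\lambda+2\sqrt\lambda\cdot4s\sqrt{\lambda/t}\le9s\lambda/\sqrt t .
$$

Since $\beta_j=0$, we have $\lambda_j(t)\le e_j(S)=r_j(S)$. Let $\lambda$ decrease to $\lambda_j^0(t)$.

Examples 3 and 4 show that both bounds are attained up to absolute constants. $\square$
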